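# Iterative Maximum Likelihood on Intervals and Strips

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative maximum likelihood, each agent in a network repeatedly replaces its estimator by the minimum variance unbiased combination of those it can see. Mossel and Tamuz proved that the outcome is optimal on transitive graphs, such as the cycle. For a long interval they conjectured, from simulations, that the limit has Gaussian weights and a variance larger than the optimum by a factor of order $\sqrt n$.

We construct examples in which this behavior can be proved. The main one has independent signals of equal variance. It is a periodic strip of bounded width on which the process halts in linear time, with exactly binomial weights and a loss of order $\sqrt n$. Closed into a ring, the same strip loses less than seven percent.

On the interval itself we prove both conjectured properties for two kinds of dependent signals: moving averages of order one, and signals shared by blocks of $k\ge2$ agents. For stationary signals with a bounded spectral density, we show that the limiting variance on the interval is $O(n^{-1/2})$, an order which the moving averages attain. The matching lower bound for independent signals on the plain interval remains open.

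## 1 Introduction

A group of agents can agree on an estimate while wasting most of its information. Mossel and Tamuz [7] studied this possibility for agents who know the network and combine their neighbors' estimators optimally, but have no memory. They showed that nothing is wasted on a transitive graph, and that a little is wasted on the interval of length four. For longer intervals they conjectured a bell-shaped limit and a loss of order $\sqrt n$ [7, Conjectures 4.1 and 4.2].

An interval differs from a cycle by one edge, so these conjectures lead to three questions:

- Can a local cut ruin a network that was efficient, or nearly so?
- Why would the agents stop learning once their weights have spread over only $\sqrt n$ sites?
- How large can the limiting variance of an interval be?

We answer the first two by exactly solvable examples, and the third for stationary signals with a bounded spectral density. In our examples a front moves inward from each end at unit speed, and the agents behind it can do nothing better than copy. The fronts meet after about $n/2$ rounds. The smoothing between them is diffusive, so by then it has covered only about $\sqrt n$ sites.

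With full memory no information is lost [3], and on trees the optimum is reached in diameter time [6]. Losses have been quantified in directed acyclic networks, both for Gaussian estimation [10] and for regression [2, 5, 8]. The closest such work is by Stolarczyk et al. [10], whose "W-motif" produces the weights $(\frac14,\frac12,\frac14)$. Our binomial weights come from iterating that motif. In those models each agent acts once. Here communication goes both ways and never stops, so a lower bound must also rule out every later recovery of the information.

### 1.1 The Model and Notation

Let $G=(V,E)$ be a finite connected undirected graph, and let $N(v)$ consist of $v$ and its neighbors. The signals $X_v=X_v(0)$ are jointly normal, with unknown common mean $\mu$ and known covariance. By *independent signals* we mean independent $N(\mu,1)$ variables. These are the main setting of [7], which also defines the process for a general covariance.

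For a finite family $\mathcal F$ of unbiased estimators, let $\operatorname{best}(\mathcal F)$ be its affine combination of least variance. This is unique as a random variable [7, Proposition 2.1]. The process is
$$X_v(t+1)=\operatorname{best}\{X_w(t):w\in N(v)\}.$$
It *halts by time $t$ at $X(\infty)$* if all agents hold $X(\infty)$ from time $t$ on.

The agents' variances always decrease to a common limit $\rho_\infty$ [7, Lemma 2.3]. With $Z=\operatorname{best}\{X_v:v\in V\}$, the *price of anarchy* is
$$\Pi=\rho_\infty/\operatorname{Var}Z.$$

The *interval* of length $n$ is the path on $1,\dots,n$. A *strip* $(G_m)$ is a chain of $m$ copies of a fixed finite graph, called *cells*. Consecutive cells are joined in a fixed way, and a fixed finite cap is attached at each end. The corresponding *ring* has no caps, and joins the last cell to the first.

Weights $A_1,\dots,A_m$ are *asymptotically Gaussian* with parameter $\tau>0$ if, as $m\to\infty$,
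$$\sum_j(A_j-g_j)^2=o\Big(\sum_jg_j^2\Big),\qquad g_j=\frac{1}{\sqrt{2\pi\tau m}}\exp\Big(-\frac{(j-\frac{m+1}2)^2}{2\tau m}\Big).$$
This is stronger than the notion in [7, Conjecture 4.1], which asks only that the error tend to zero. It implies $\sum_jA_j^2\sim(4\pi\tau m)^{-1/2}$. By the local limit theorem it holds, with $\tau=\frac14$, for the binomial weights
$$\beta_j=2^{1-m}\binom{m-1}{j-1},\qquad 1\le j\le m.$$

### 1.2 Main Results

- With independent signals, the conjectured behavior occurs on a strip, and it is caused by the ends.

  **Theorem (3.4).** *There is a strip $(G_m)$ on which, with independent signals, the process halts by time $2m+1$ at $\sum_j\beta_jY_j$. Here $Y_j$ is a fixed convex combination of the signals in and next to cell $j$. The price of anarchy satisfies*
  $$\Pi\sim\kappa\sqrt{m/\pi},\qquad \kappa=\tfrac{2349}{2209}<1.07.$$
  *On the corresponding ring, for $m\ge3$, the process converges and $\Pi=\kappa$.*

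  The cell is very large, but does not depend on $m$. Simple averaging weights each signal by its degree, so it loses only a bounded factor on these graphs.

- With correlated neighbors, the same happens on the plain interval, and deleting one edge is enough.

  **Theorem (3.1).** *Let $n=2m\ge4$ and $X_v=\mu+(\xi_{v-1}+\xi_v)/\sqrt2$, where the $\xi_i$ are independent standard normals. On the interval the process halts by time $n-1$ at*
  $$X(\infty)=\sum_j\beta_j\,\frac{X_{2j-1}+X_{2j}}2,\qquad\text{and}\qquad\Pi\sim\sqrt{m/\pi}.$$
  *This remains true if we set $\xi_0=\xi_n$. With those signals the process on the cycle converges to $Z$.*

- The conjectures of [7] are the case $k=1$ of a statement that holds for all other $k$.

  **Theorem (3.3).** *Fix $k\ge2$. Split the interval of length $km$ into blocks of $k$ consecutive agents, and give all agents of block $j$ the signal $S_j$, where the $S_j$ are independent. The process halts by time $km-1$, with asymptotically Gaussian weights on $S_1,\dots,S_m$. Moreover $\Pi\sim c\sqrt m$, where $c>0$ depends only on the parity of $k$.*

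- The variance in Theorem 3.1 has the worst possible order in its class.

  **Proposition (2.4(a)).** *If the signals are the first $n$ terms of a fixed stationary sequence with a bounded spectral density, then on the interval $\rho_\infty=O(n^{-1/2})$.*

  For independent signals this gives $\Pi=O(\sqrt n)$, the upper half of [7, Conjecture 4.2].

#### 1.2.1 What Remains Conjectural

We do not prove the lower bound, or the Gaussian shape of the limit, for independent signals on the plain interval. Neither follows from large scale geometry alone, since Proposition 3.7 gives a strip with $\Pi=1$.

## 2 General Proofs

### 2.1 Absorption

Say that $U$ *absorbs* $W$ if $\operatorname{Cov}(U,W)=\operatorname{Var}U$. The estimators absorbed by $U$ form an affine space containing $U$.

**Lemma 2.1.** *We have $U=\operatorname{best}(\mathcal F)$ if and only if $U$ is an affine combination of $\mathcal F$ and absorbs every member of $\mathcal F$.*

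*Proof.* Necessity is the first order condition for a minimum, as in [7, Lemma 2.5]. Conversely, suppose $U$ absorbs every member of $\mathcal F$. Then it absorbs every affine combination $W$ of them, and so $\operatorname{Var}W=\operatorname{Var}U+\operatorname{Var}(W-U)$. ∎

### 2.2 A Halting Criterion for Intervals

For signals $X_1,\dots,X_n$ with any covariance, define a triangular array by $T_{l,l}=X_l$ and, for $l<r$,
$$T_{l,r}=\begin{cases}\operatorname{best}(T_{l,r-1},\,T_{l+1,r})&\text{if } r-l\text{ is odd},\\ \operatorname{best}(T_{l,r-2},\,T_{l+1,r-1},\,T_{l+2,r})&\text{if } r-l\text{ is even}.\end{cases}$$

**Lemma 2.2.** *For $l<r$, the estimator $T_{l,r}$ absorbs $T_{l,r-1}$ and $T_{l+1,r}$. On the interval, $X_v(t)=T_{v-t,v+t}$ whenever $1\le v-t$ and $v+t\le n$.*

*Proof.* For either parity, $T_{l,r-1}$ and $T_{l+1,r}$ are affine combinations of the arguments that define $T_{l,r}$. The second claim follows by induction on $t$. ∎

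**Proposition 2.3.** *Suppose that*
$$T_{l,r}\text{ absorbs }T_{l,r-2}\text{ and }T_{l+2,r}\quad\text{whenever } r-l\ge2.\tag{H}$$
*Then on the interval, for all $v$ and $t$,*
$$X_v(t)=T_{\max(v-t,1),\,\min(v+t,n)}.$$
*In particular the process halts by time $n-1$ at $T_{1,n}$.*

Condition (H) is automatic when $r-l$ is even.

*Proof.* The formula holds at time $0$. Assume it at time $t$ and fix $v$. Put
$$l=\max(v-t-1,1),\qquad r=\min(v+t+1,n),$$
and let $p=l-(v-t-1)$ and $s=(v+t+1)-r$ be the amounts cut off by the two ends. At time $t$, the agents $v-1$, $v$ and $v+1$, when they exist, hold respectively
$$T_{l,\;r-(2-s)^+},\qquad T_{l+(1-p)^+,\;r-(1-s)^+},\qquad T_{l+(2-p)^+,\;r}.$$
If $p=s=0$, these are the three arguments that define $T_{l,r}$.

Otherwise each of them is obtained from $T_{l,r}$ by moving at most one index, by at most two. By Lemma 2.2 and (H), all of them are absorbed by $T_{l,r}$. It remains to check that $T_{l,r}$ lies in their affine hull.

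- If $p,s\ge1$, agent $v$ holds it.
- If $s=0$ and $p\ge2$, agent $v+1$ exists and holds it.
- If $s=0$ and $p=1$, then $r-l=2t+1$ is odd, and agents $v$ and $v+1$ hold $T_{l,r-1}$ and $T_{l+1,r}$.

The cases with $p=0$ and $s\ge1$ are mirror images. ∎

### 2.3 Stationary Signals

**Proposition 2.4.** *Let $X_1,\dots,X_n$ be the first $n$ terms of a fixed stationary sequence with a bounded spectral density.*

*(a) On the interval, $\rho_\infty=O(n^{-1/2})$.*

*(b) If the signals are independent, the weights of $T_{1,n}$ are asymptotically Gaussian.*

The proof is in Appendix A.

## 3 Exactly Solvable Examples

### 3.1 Intervals with Correlated Neighbors

**Theorem 3.1.** *Let $n=2m\ge4$ and $X_v=\mu+(\xi_{v-1}+\xi_v)/\sqrt2$. Here $\xi_0,\dots,\xi_n$ are independent standard normals, except that we also allow $\xi_0=\xi_n$. On the interval the process halts by time $n-1$ at $\sum_j\beta_j(X_{2j-1}+X_{2j})/2$, and $\Pi\sim\sqrt{m/\pi}$. If $\xi_0=\xi_n$, the process on the cycle converges to $Z$.*

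*Proof.* Whenever the indices are in range, put
$$W_v(t)=2^{-t}\sum_{j=0}^t\binom tjX_{v-t+2j},\qquad M_v(t)=\frac{W_v(t)+W_{v+1}(t)}2,\qquad D_v(t)=W_{v+1}(t)-W_v(t).$$
We use two orthogonality relations.

First, $\operatorname{Cov}(X_v,X_w)$ depends only on $|v-w|$. So $W_v(t)$ and $W_{v+1}(t)$ have equal variance, and $M_v(t)$ is uncorrelated with $D_v(t)$.

Second, $X_{v+1}-X_v=(\xi_{v+1}-\xi_{v-1})/\sqrt2$. So $D_v(t)$ involves only the $\xi_i$ with $i\equiv v+t+1\pmod 2$, and is uncorrelated with $D_{v-1}(t)$.

Now
$$W_v(t+1)=M_{v-1}(t)+\tfrac12D_v(t)=M_v(t)-\tfrac12D_{v-1}(t).\tag{1}$$
The first expression is uncorrelated with $D_{v-1}(t)$, and the second with $D_v(t)$. Hence $W_v(t+1)$ is the best combination of $W_{v-1}(t)$, $W_v(t)$ and $W_{v+1}(t)$. By induction,
$$T_{v-t,v+t}=W_v(t),\qquad T_{v-t,v+t+1}=M_v(t).$$

For (H) we must show that $M_v(t+1)$ absorbs $M_{v-1}(t)$ and $M_{v+1}(t)$. By (1),
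$$M_{v-1}(t)=W_v(t+1)-\tfrac12D_v(t),\qquad M_{v+1}(t)=W_{v+1}(t+1)+\tfrac12D_v(t).$$
The estimator $M_v(t+1)$ absorbs $W_v(t+1)$ and $W_{v+1}(t+1)$. It is also uncorrelated with $D_v(t)$, because both of these are. So (H) holds, and the process halts at $T_{1,n}=M_m(m-1)$, which is the stated limit.

In this limit, the coefficients of $\xi_{2j}$ and $\xi_{2j+1}$ are $2^{-m}\binom mj/\sqrt2$ and $2^{1-m}\binom{m-1}j/\sqrt2$. Therefore
$$\operatorname{Var}X(\infty)=\frac12\left[4^{-m}\binom{2m}m+4^{1-m}\binom{2m-2}{m-1}\right]\sim\frac1{\sqrt{\pi m}}.$$
Setting $\xi_0=\xi_n$ adds only $4^{-m}$.

In any affine combination of the signals, the coefficients of the $\xi_i$ with even $i$ sum to $1/\sqrt2$, and so do those with odd $i$. Its variance is therefore at least $1/(m+1)$. The plain average has variance at most $1/m$. Thus $\operatorname{Var}Z\sim1/m$, which gives the asymptotics of $\Pi$.

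Finally let $\xi_0=\xi_n$. The same bound is then $1/m$, so $Z$ is the plain average. On the cycle, (1) gives $X_v(t)=W_v(t)$ with indices modulo $n$. Binomial weights equidistribute modulo $m$, so $W_v(t)$ approaches the average of the signals of one parity. Both of these averages equal $Z$. ∎

### 3.2 Intervals with Shared Signals

**Lemma 3.2.** *Suppose that every agent of the interval has the same signal as some adjacent agent. Then (H) holds. Moreover, for $l<r$, if $X_{r-1}=X_r$ then $T_{l,r}=T_{l,r-1}$, and likewise at the left end.*

*Proof.* We prove both claims, and their mirror images, by induction on $d=r-l$.

Suppose that $X_{r-1}=X_r$. The identity $T_{l,r}=T_{l,r-1}$ is immediate for $d\le2$. For larger $d$ there are two cases.

- If $d$ is odd, the second argument defining $T_{l,r}$ is $T_{l+1,r}=T_{l+1,r-1}$. It is absorbed by the first argument, $T_{l,r-1}$.
- If $d$ is even, the best combination of the first two arguments is $T_{l,r-1}$. By (H) for $d-1$, it absorbs the third argument, $T_{l+2,r}=T_{l+2,r-1}$.

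In both cases Lemma 2.1 gives the identity.

Now let $d\ge2$. Agent $r-1$ shares its signal with $r$ or with $r-2$, so $T_{l,r-1}$ equals $T_{l,r}$ or $T_{l,r-2}$. Either way, Lemma 2.2 shows that $T_{l,r}$ absorbs $T_{l,r-2}$. ∎

**Theorem 3.3.** *Fix $k\ge2$, and let $n=km$ and $X_v=S_{\lceil v/k\rceil}$. On the interval the process halts by time $n-1$.*

*(a) If $k$ is even and $\operatorname{Cov}(S_i,S_j)$ depends only on $|i-j|$, then $X(\infty)=\sum_j\beta_jS_j$.*

*(b) If the $S_j$ are independent, their weights in $X(\infty)$ are asymptotically Gaussian, and $\Pi\sim c\sqrt m$ with $c>0$ depending only on the parity of $k$.*

*Proof.* By Lemma 3.2, $T_{l,r}$ depends only on the blocks $i\le j$ that contain $l$ and $r$. Call it $B_{i,j}$. By Proposition 2.3 the process halts at $B_{1,m}$.

For $i<j$, take $l=ik$ and $r=(j-1)k+1$ in the definition of the array. This gives
$$B_{i,j}=\begin{cases}\operatorname{best}(B_{i,j-1},\,B_{i+1,j})&\text{if }(j-i-1)k\text{ is even},\\ \operatorname{best}(B_{i,j-1},\,B_{i+1,j-1},\,B_{i+1,j})&\text{otherwise}.\end{cases}$$
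Under the hypothesis of (a) or (b), the covariance and the recursion are both invariant under shifts. So $B_{i,j-1}$ and $B_{i+1,j}$ have equal variance, and the first line takes their midpoint.

For even $k$ only the first line occurs, and Pascal's rule gives (a).

For odd $k$ the first line applies exactly when $j-i$ is odd. When $j-i$ is even, the outer arguments of the second line are therefore midpoints. Its three arguments then have the same affine hull as $B_{i,j-2}$, $B_{i+1,j-1}$ and $B_{i+2,j}$. Hence $B$ is the array $T$ of the sequence $S_1,\dots,S_m$, and Proposition 2.4(b) applies.

For independent $S_j$, the weights are thus asymptotically Gaussian, with a parameter $\tau$ that depends only on the parity of $k$. Since $\operatorname{Var}Z=1/m$, we get $\Pi\sim\sqrt{m/(4\pi\tau)}$. ∎

### 3.3 A Strip with Independent Signals

**Theorem 3.4.** *There is a strip $(G_m)$ on which, with independent signals, the process halts by time $2m+1$ at $\sum_j\beta_jY_j$, where $Y_j$ is the convex combination of signals defined in (5). With $\kappa=2349/2209$, its price of anarchy satisfies $\Pi\sim\kappa\sqrt{m/\pi}$. On the corresponding ring, for $m\ge3$, the process converges and $\Pi=\kappa$.*

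Each cell will have two layers. We arrange that after two rounds all agents of cell $j$ hold the same estimator $Y_j$. From then on the layers behave as an interval with shared signals. Two things are needed for this: $Y_j$ must absorb everything these agents see at time $1$, and each of them must be able to form $Y_j$.

**Patterns.** Let $I$ be a set of $80$ *types*. Give $60$ of them the sign $\epsilon_i=1$, and the other $20$ the sign $\epsilon_i=-1$. For a function $f$ and a set $A$, write $f(A)=\sum_{i\in A}f(i)$.

A *pattern* is a triple $(A,B,C)$ of subsets of $I$ with
$$\epsilon(A)+2|B|=-4,\qquad\epsilon(C)=0,\qquad C\ne\emptyset.\tag{2}$$
Let $q$ be the number of patterns. The number of patterns with $i\in A$ depends only on the sign of $i$, and we denote it by $n^A_\pm$. Define $n^B_\pm$ and $n^C_\pm$ in the same way. All six numbers lie between $1$ and $q$.

**Agents.** There are layers $L_0,\dots,L_{2m+1}$. Every layer contains $q$ *sources* of each type. The layers $L_1,\dots,L_{2m}$ also contain one *probe* for each pattern, and so have $81q$ agents each.

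Cell $j$ is $K_j=L_{2j-1}\cup L_{2j}$. The caps are $L_0$ and $L_{2m+1}$. For a layer $L$ in a cell, let $L'$ be the other layer of that cell, and let $L^*$ be the layer on the opposite side of $L$.

**Balancing graphs.** Let $s_+,s_-$ be integers with $0\le s_+\le20q$ and $0\le3s_++s_-<20q$. There is a simple graph $\Gamma(s_+,s_-)$ on the sources of a layer, in which the signs of the neighbors of a source of sign $\pm$ add up to $-s_\pm$.

To build it, split the positive sources into three groups of size $20q$. Join each group to the $20q$ negative sources by an $s_+$-regular bipartite graph. Then put a $(3s_++s_-)$-regular graph on the negative sources, which is possible because their number is even.

**Edges.**

1. The probes of each cell form a clique.
2. The probe of $L$ with pattern $(A,B,C)$ is joined to all sources of $L$ with type in $A$, of $L'$ with type in $B$, and of $L^*$ with type in $C$.
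3. The sources of each layer of a cell carry $\Gamma(s_+,s_-)$ with $s_\pm=2n^A_\pm+2n^B_\pm\pm1$. Each cap carries $\Gamma(1,-1)$.
4. If $L$ and $L^*$ both lie in cells, identify their sources by a bijection that preserves types. Join $u\in L$ to $u'\in L^*$ whenever $uu'$ is an edge of $\Gamma(2n^C_+,2n^C_-)$.

All edges lie within a layer or between consecutive layers. Every agent has a neighbor in each adjacent layer that is not a cap.

Put $\eta=1$ on probes and $\eta=\epsilon_i/2$ on sources of type $i$. Every agent $w$ in a layer $L$ of a cell satisfies
$$\eta(N(w)\cap L^*)=0,\tag{3}$$
$$\eta(N(w)\cap L)+|N(w)\cap L'|=0.\tag{4}$$
Indeed, for a probe the two left sides are $\frac q2\epsilon(C)$ and $\frac q2(4+\epsilon(A)+2|B|)$, which vanish by (2). For a source they are $n^C_\pm-\frac12\cdot2n^C_\pm$ and $\pm\frac12+n^A_\pm-\frac12s_\pm+n^B_\pm$, with $s_\pm$ as in item 3, and these vanish too. Equation (4) also holds in the caps, if there we take $L'=\emptyset$.

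**The cell estimators.** Let $r_j$ be the function equal to $1$ on $K_j$, to $1-\eta$ on the two layers adjacent to $K_j$, and to $0$ elsewhere. On each of these two layers, both $1-\eta$ and $(1-\eta)^2$ sum to $60q$. Hence
$$\sum_ur_j(u)=\sum_ur_j(u)^2=R,\qquad R=282q.$$
Define
$$Y_j=\frac1R\sum_ur_j(u)X_u.\tag{5}$$
Then
$$\operatorname{Var}Y_j=\frac1R,\qquad\operatorname{Cov}(Y_j,Y_{j+1})=\frac{120q}{R^2},\qquad\operatorname{Cov}(Y_i,Y_j)=0\ \text{ for }|i-j|\ge2.\tag{6}$$

The next lemma will show that every agent sees enough probes to form its cell's estimator.

**Lemma 3.5.** *Let $w\in\{-1,1,2\}^J$ have at least eight entries equal to $-1$, and let $s\in\{1,\dots,6\}$. The vectors $z\in\{0,1\}^J$ with $w\cdot z=-s$ affinely span the hyperplane $\{z\in\mathbb R^J:w\cdot z=-s\}$.*

*Proof.* Suppose $f\cdot z$ is constant on these vectors. It suffices to show that $f$ is a multiple of $w$.

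Any $s$ coordinates of weight $-1$ give a solution, so $f$ takes a single value $-\gamma$ on all such coordinates. A coordinate $h$ of positive weight, together with $s+w_h$ coordinates of weight $-1$, also gives a solution. Hence $f_h=\gamma w_h$. ∎

**Lemma 3.6.** *The estimator $Y_j$ absorbs $X_w(1)$ for every $w$ in $K_j$ or in a layer adjacent to it. Every $v\in K_j$ has $X_v(2)=Y_j$.*

*Proof.* The estimator $X_w(1)$ is the average of the signals in $N(w)$. So $Y_j$ absorbs it exactly when $1-r_j$ sums to zero over $N(w)$. The function $1-r_j$ is $0$ on $K_j$, is $\eta$ on the adjacent layers, and is $1$ beyond them. The required identity is therefore (3) for $w\in K_j$, and (4) for $w$ in an adjacent layer.

Now fix $v\in L\subset K_j$. By Lemma 2.1 it remains to write $r_j$ as a linear combination of the indicators $1_{N(w)}$ with $w\in N(v)$. This expresses $Y_j$ as a linear combination of the $X_w(1)$, and the combination is affine because all these estimators are unbiased.

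Let $i$ be the type of $v$, or any type if $v$ is a probe. Then $N(v)$ contains the probes of $L$ with $i\in A$, and the probes of $L'$ with $i\in B$.

Choose $b\in\mathbb R^I$ with $b_i=1$ and $\sum_h(2-\epsilon_h)b_h=-84$. Put $a_h=2-b_h$ and $c_h=2-\epsilon_h$, and fix a positive type $o$. Since $\epsilon(I)=40$,
$$a_i=b_i=c_o=1,\qquad\epsilon\cdot a+2\sum_hb_h=-4,\qquad\epsilon\cdot c=0.$$

Identify each pattern with its triple of indicator vectors. The constraints in (2) on $(A,B)$ and on $C$ are separate, and the affine hull of a product is the product of the affine hulls. Apply Lemma 3.5 to the remaining coordinates in each of three cases:

- to the pairs $(A,B)$ with $i\in A$, taking $s=4+\epsilon_i$;
- to the pairs $(A,B)$ with $i\in B$, taking $s=6$;
- to the sets $C$ with $o\in C$, taking $s=1$.

It follows that $(a,b,c)$ is an affine combination of patterns with $i\in A$, and also an affine combination of patterns with $i\in B$.

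Apply the first combination to the neighborhood indicators of the probes of $L$. The result is $1$ on the probes of $K_j$. It is $a_h$, $b_h$ and $c_h$ on the sources of type $h$ in $L$, $L'$ and $L^*$ respectively, and $0$ elsewhere. Applying the second combination to the probes of $L'$ gives the mirror image of this function.

Since $(a_h+b_h)/2=1$ and $c_h/2=1-\epsilon_h/2$, the average of the two functions is $r_j$. ∎

*Proof of Theorem 3.4.* Let $U_h(t)$, for $t\ge2$, be the process on the interval $1\le h\le2m$, started at time $2$ from $U_{2j-1}(2)=U_{2j}(2)=Y_j$. We claim that for all $t\ge2$:

- every agent of $L_h$, with $1\le h\le2m$, holds $U_h(t)$;
- every agent of $L_0$ holds an estimator absorbed by both $U_1(t)$ and $U_1(t+1)$, and symmetrically for the other cap.

For $t=2$ the first statement is part of Lemma 3.6. For the second, note that $U_1(2)=U_1(3)=Y_1$. An agent of $L_0$ holds an affine combination of the $X_w(1)$ with $w\in L_0\cup L_1$, and $Y_1$ absorbs all of these.

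Assume the claim at time $t$. An agent of $L_h$ with $1<h<2m$ sees exactly $U_{h-1}(t)$, $U_h(t)$ and $U_{h+1}(t)$, so it moves to $U_h(t+1)$. An agent of $L_1$ sees $U_1(t)$ and $U_2(t)$, and possibly other estimators, all absorbed by $U_1(t+1)$. So it moves to $U_1(t+1)$.

An agent of $L_0$ sees $U_1(t)$ and estimators absorbed by it, so it moves to $U_1(t)$. By Lemma 3.2 and Proposition 2.3, $U_1(t)=T_{1,\min(t-1,2m)}$ for an array satisfying (H). Hence $U_1(t)$ is absorbed by $U_1(t+1)$ and by $U_1(t+2)$. The other end is symmetric, and the claim follows.

By (6) and Theorem 3.3(a), all agents, including those in the caps, hold $\sum_j\beta_jY_j$ eventually. To get the stated time, note that $T_{1,2m-1}=T_{1,2m}=T_{2,2m}$ by Lemma 3.2. So the cells hold this estimator from time $2m$ on, and the caps from time $2m+1$ on.

Both $\sum_j\beta_j^2$ and $\sum_j\beta_j\beta_{j+1}$ are asymptotic to $(\pi m)^{-1/2}$. By (6),
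$$\operatorname{Var}X(\infty)\sim\frac{522q}{R^2\sqrt{\pi m}}.$$
There are $162qm+160q$ agents, and $522\cdot162/282^2=\kappa$. Thus $\Pi\sim\kappa\sqrt{m/\pi}$.

On the ring, Lemma 3.6 holds with the same proof, and (6) holds with cyclic indices. At time $2$ the layers agree in adjacent pairs. Each agent sees two estimators, which are consecutive translates of each other, and takes their midpoint. The layers then agree in the complementary pairs, and the argument repeats.

At time $t+2$, each agent therefore holds $2^{-t}\sum_i\binom tiY_{j+i}$ for some $j$. These converge to the mean of the $Y_j$, whose variance is $522q/(R^2m)$. The ring has $162qm$ agents, so $\Pi=\kappa$. ∎

### 3.4 An Efficient Strip

**Proposition 3.7.** *Take a path $c_0,\dots,c_m$, and for $1\le i\le m$ add an agent $w_i$ adjacent to $c_{i-1}$ and $c_i$. With independent signals, the process halts by time $m$ at $Z$.*

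*Proof.* We adapt the inclusion–exclusion argument used in [6] for agents with memory. Let $\Sigma[a,b]$ be the sum of the signals of the existing agents $c_i$ with $a\le i\le b$, and $w_i$ with $a<i\le b$. For $t\ge1$, the sums over the balls of radius $t$ around $c_i$ and $w_i$ are $\Sigma[i-t,i+t]$ and $\Sigma[i-t,i+t-1]$.

At time $1$ every agent holds the average over its ball of radius $1$. Suppose that at time $t$ every agent holds the average over its ball of radius $t$. The identity
$$\Sigma[a,b]=\Sigma[a,b-1]+\Sigma[a+1,b]-\Sigma[a+1,b-1]$$
lets $w_i$ form the sum over its next ball. Agent $c_i$ sees everything that $w_i$ and $w_{i+1}$ see, so one more use of the identity gives its next sum. For $c_0$ and $c_m$, the next ball is that of the adjacent $w_i$.

The average over a ball is the best combination of the signals in it, which completes the induction. ∎

## 4 Conclusion

The efficiency of a ring need not survive a local cut, and the loss predicted in [7] occurs with independent signals and bounded degrees. Some questions remain.

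- **Is the loss of order $\sqrt n$ for independent signals on the plain interval?** Condition (H) fails there. The estimator $T_{1,4}=(X_1+2X_2+2X_3+X_4)/6$ has variance $\frac5{18}$, while its covariance with $T_{1,2}$ is $\frac14$. By Proposition 2.4(b), the variance conjecture is equivalent to saying that the process improves on $T_{1,n}$ by only a bounded factor.
- **Is $\rho_\infty=O(m^{-1/2})$ on every strip with independent signals?**
- **Can the ring of Theorem 3.4 be made vertex transitive?**

## Appendix A. Analysis of the Process Away from the Ends

Away from the ends, the process is the minimal residual iteration for the discrete Laplacian. The two monotonicity properties below belong to the classical theory of that iteration and of steepest descent, due to Akaike [1] and Forsythe [4]. Pronzato, Wynn and Zhigljavsky [9] treat operators on Hilbert space whose spectrum is bounded away from zero. Our spectrum reaches zero, so we give the proofs.

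*Proof of Proposition 2.4.* Write $\int$ for $\frac1{2\pi}\int_{-\pi}^\pi d\theta$, and put $\lambda=1-\cos\theta$. Let $\varphi$ be the spectral density. We may assume $\int\varphi>0$.

Write $T_{v-t,v+t}=\sum_jp_t(j)X_{v+j}$ and $f_t(\theta)=\sum_jp_t(j)e^{\mathrm ij\theta}$, so that $f_0=1$. An affine combination of three consecutive translates multiplies $f_t$ by $1-h\lambda+\mathrm ib\sin\theta$, for some real $h$ and $b$. The variance is least when $b=0$. By induction $f_t$ is a real polynomial in $\lambda$, and
$$f_{t+1}=(1-h_t\lambda)f_t,\qquad h_t=\frac{\int\lambda f_t^2\varphi}{\int\lambda^2f_t^2\varphi}\ge\frac12.$$
Put $V_t=\int f_t^2\varphi=\operatorname{Var}T_{v-t,v+t}$.

**Step 1: the step sizes.** Let $\mathbf E_t$ denote expectation under the probability density proportional to $\lambda f_t^2\varphi$. Let $a_t=1/h_t$ and $\Delta_t\in(0,1]$ be the mean and variance of $\lambda$ under it. For bounded $g$,
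$$\mathbf E_{t+1}[g]=\mathbf E_t[(\lambda-a_t)^2g]/\Delta_t.$$
For $Q=(\lambda-a_t)(\lambda-a_{t+1})$ this gives
$$\mathbf E_t[Q]=\Delta_t,\qquad\mathbf E_t[Q^2]=\Delta_t\Delta_{t+1},\qquad\mathbf E_t[(\lambda-a_t)Q]=0.$$
Hence $\mathbf E_t[(Q-\Delta_t)^2]=\Delta_t(\Delta_{t+1}-\Delta_t)$, and $\Delta_t$ is nondecreasing. Since $\Delta_t\le\mathbf E_t[\lambda^2]\le2a_t$, we get $h_t\le2/\Delta_0$. Moreover,
$$|a_{t+2}-a_t|=\frac{|\mathbf E_t[(\lambda-a_t)Q^2]|}{\Delta_t\Delta_{t+1}}=\frac{|\mathbf E_t[(\lambda-a_t)(Q-\Delta_t)^2]|}{\Delta_t\Delta_{t+1}}\le\frac{2(\Delta_{t+1}-\Delta_t)}{\Delta_0}.$$
The right side is summable, so $h_{2t}$ and $h_{2t+1}$ both converge. Therefore $t^{-1}\sum_{s<t}h_s$ has a limit $\sigma^2\in(0,\infty)$.

**Step 2: low frequencies.** Fix $\delta\in(0,\pi)$ with $1-\cos\delta\le\Delta_0/2$. For $|\theta|\le\delta$, every factor $1-h_s\lambda$ lies in $[0,1-\lambda/2]$. Thus
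$$0\le f_t(\theta)\le e^{-t\theta^2/\pi^2}\qquad\text{for }|\theta|\le\delta.\tag{7}$$

**Step 3: high frequencies.** The choice of $h_{t-1}$ gives $\int\lambda f_tf_{t-1}\varphi=0$. Hence $\int f_{t+1}f_{t-1}\varphi=\int f_tf_{t-1}\varphi=V_t$, and
$$0\le\int(f_{t+1}-f_{t-1})^2\varphi=V_{t+1}-2V_t+V_{t-1}.$$
So the decrements $V_t-V_{t+1}=h_t\int\lambda f_t^2\varphi$ are nonincreasing. Their sum is at most $V_0$, and therefore $V_t-V_{t+1}\le V_0/(t+1)$. It follows that
$$\int_{|\theta|>\delta}f_t^2\varphi\le\frac{2V_0}{(1-\cos\delta)(t+1)}.\tag{8}$$

**Part (a).** Since $\varphi$ is bounded, (7) and (8) give $V_t=O(t^{-1/2})$. Take $t=\lfloor(n-1)/2\rfloor$. By Lemma 2.2, agent $t+1$ has variance $V_t$ at time $t$, so $\rho_\infty\le V_t$.

**Part (b).** Now $\varphi=1$, and we keep the same $t$. Let $F$ be the Fourier transform of the weights of $T_{1,n}$, centered at $(n+1)/2$. For odd $n$ we have $F=f_t$. For even $n$, $T_{1,n}$ is the midpoint of two consecutive translates, so $F=f_t\cos(\theta/2)$.

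By Step 1, $f_t(u/\sqrt t)\to e^{-\sigma^2u^2/2}$ for every fixed $u$. Put $\tau=\sigma^2/2$. Dominated convergence with (7) handles $|\theta|\le\delta$, and (8) handles the rest. We obtain
$$\int\big(F-e^{-\tau n\theta^2/2}\big)^2=o(n^{-1/2}).$$
By Poisson summation, the centered transform of the Gaussian weights $(g_j)_{j\in\mathbb Z}$ differs from $e^{-\tau n\theta^2/2}$ by an exponentially small amount, uniformly on $[-\pi,\pi]$. Since $\sum_jg_j^2$ has order $n^{-1/2}$, Parseval's identity completes the proof. ∎
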